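# On the Long-Run Bias of Policy Mirror Ascent: A Sharp Threshold at Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Bedi et al. (2022) argued that Gaussian policies carry a hidden bias because their score is unbounded, and proposed Cauchy policies trained with constant step and batch sizes. Other analyses obtain finite-time stationarity rates without a bounded score. We show that a bias nevertheless exists, and that stationarity cannot detect it. On one-decision problems with sparse rewards of both signs, a Gaussian policy earns only $\mathrm{polylog}(K)$ total reward in $K$ iterations, for every constant step size, batch size and tracking parameter. A Cauchy policy earns $\Theta(K)$ for every such choice. Among regularly varying isotropic policies, the long-run bias of policy gradient vanishes with the step size if and only if the score is bounded. For mirror ascent we find the exact growth exponent of the total reward. For Gaussian policies we also find, with its sharp constant, the critical step size $\Theta(\log\log K/\log K)$.

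## 1 Introduction

In reinforcement learning with continuous actions, an agent usually explores by adding noise to a learned mean action. Policy gradient methods (Williams, 1992) move the mean along the score of this noise, weighted by the reward. The noise distribution therefore controls both how the agent moves and how often it sees a reward.

Many analyses assume a bounded score, which excludes Gaussian noise. Bedi et al. (2021) allow unbounded scores at the price of an additive error, set by their *exploration tolerance*. Bedi et al. (2022) interpret this error as a hidden bias. They avoid it with a Cauchy policy, trained by Stochastic Recursive Mirror Ascent (SRMA). With step size $\eta$ and constant batch size, they bound the best expected squared Bregman gradient over $K$ iterations by $O(1/(\eta K)+\eta)$.

The error in question appears only in an upper bound. Yuan et al. (2022) reach $\epsilon$-stationarity with $\tilde O(\epsilon^{-4})$ samples under moment conditions that Gaussian policies satisfy. For softmax policies on finitely many actions, every constant step size even gives almost sure convergence to the optimum (Mei et al., 2024). These results suggest that a bounded score is only a convenience, which leads to our question:

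*Which continuous policy parameterizations keep what they have learned when the step and batch sizes stay constant?*

We answer it for one-decision problems with sparse rewards. Let the noise have density $e^{-V(|x|)}$ and let the mirror map be $\Psi(|\theta|)$. The answer depends on the single number
$$\Lambda=\lim_{x\to\infty}\frac{V'(x)^2}{\Psi''(x)},$$
the limiting squared score in the geometry of the mirror map.

| Policy | Mirror map | Tracking | Total reward in $K$ iterations |
|---|---|---|---|
| Gaussian | Euclidean | any | at most $(\log K)^{O(1)}$ |
| Any unbounded score | Euclidean | any | $K^{o(1)}$ |
| Laplace | Euclidean | none | $K^{\min\{1,\kappa B/\eta\}+o(1)}$ |
| Gaussian | quartic | none | $K^{\min\{1,\kappa B/\eta\}+o(1)}$ |
| Cauchy | Euclidean | any | $\Theta(K)$ |

*Table 1. Results of this paper on the problem of Section 5. Here $B$ is the batch size and $\kappa=\log3$.*

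The closest theory concerns softmax bandits. There Baudry et al. (2025) find a step-size threshold for logarithmic regret, and Lattimore (2026) studies a diffusion approximation. Our exponential Lyapunov functions are in the spirit of these works. In their setting a large step slows learning, but the average reward still tends to the optimum. In ours it can tend to zero at every step size. Kumar et al. (2026) demonstrate experimentally a "zero collapse", in which a policy enters a region without reward and loses its learning signal. Azizian et al. (2024) describe the long-run law of constant-step SGD for coercive objectives, a class that excludes bounded returns.

Two ingredients of our mechanism are known. Multiplicative noise gives SGD iterates power-law tails (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Rare deep traps produce sublinear exponents given by a Cramér root for random walks in random environments (Kesten et al., 1975).

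Our contributions are the following.

- We prove that the long-run bias of mirror ascent vanishes with the step size exactly when $\Lambda<\infty$. When $\Lambda=\infty$, the average reward tends to zero, with or without tracking (Theorem 4.6).
- We identify the growth exponent of the total reward as $\min\{1,\kappa B/(\eta\Lambda)\}$, where $\kappa$ is the Cramér root of the reward (Theorem 4.7).
- We delimit what constant-step SRMA can achieve. With a Cauchy policy it always earns linear reward, but its time-averaged squared gradient stays away from zero. With a Gaussian policy that average is $\tilde O(1/K)$, because the policy collapses (Theorem 4.8).
- We determine how slowly the step size of a Gaussian policy may shrink with the length of the run (Theorem 4.9).

## 2 Markov Decision Problems

We consider Markov decision problems in which one decision is followed by an absorbing state with zero reward. An action $a\in\mathbb R^d$ is a *hit* with probability $h(a)$. A hit pays a reward $R\sim\nu_a$, and a miss pays $R=0$. To obtain a deterministic reward function $r(s,a)$, let the initial state carry two independent uniform variables that the policy ignores. The same model describes parameter-based exploration in an episodic task, where $a$ specifies a controller and $R$ is its return.

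The policy is $\pi_\theta(a)=p(a-\theta)$, where $\theta\in\mathbb R^d$, $p(x)=e^{-V(|x|)}$, and $|\cdot|$ is the Euclidean norm. Its score, hit probability and value are
$$S(\theta,a)=V'(|a-\theta|)\frac{a-\theta}{|a-\theta|},\qquad q(\theta)=\int h(a)p(a-\theta)\,da,\qquad J(\theta)=\mathbb E_\theta R.$$
The random-horizon gradient estimator of Bedi et al. (2022) reduces here to $R\,S(\theta,a)$.

**Example 1 (Gaussian).** $V'(x)=x$, so the score is unbounded.

**Example 2 (Laplace).** $V'(x)=1$.

**Example 3 (Cauchy).** $d=1$ and $p(x)=1/(\pi(1+x^2))$, so $V'(x)=2x/(1+x^2)$.

For $d=1$, Examples 1 and 3 are the policies of Bedi et al. (2022) with unit feature and unit scale.

### 2.1 Unbounded Scores and Long-Run Bias

The following heuristic explains the results. Far from the rewarding region, the parameter essentially moves only after a hit. A hit with reward $R$ changes $\log(1/q)$ by about $-\eta\Lambda R/B$. A run of unlucky hits therefore reaches $q\approx1/K$ with probability about $K^{-\kappa B/(\eta\Lambda)}$, where $\mathbb E[e^{-\kappa R}\mid\text{hit}]=1$. The agent then waits about $K$ iterations for its next hit. If $\Lambda=\infty$, these waits take up almost all of the time, however small $\eta$ is.

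## 3 Stochastic Recursive Mirror Ascent

Fix a step size $\eta>0$, a tracking parameter $\beta\in(0,1]$, a batch size $B\ge1$ and a mirror map $\psi$. SRMA combines mirror ascent with an importance-weighted form of the estimator of Cutkosky and Orabona (2019).

**Algorithm 1 (SRMA; Bedi et al., 2022).** Start from any $\theta_0=\theta_1$ and $g_0=0$. For $k\ge1$:

1. Draw $B$ independent pairs $(a_i,R_i)$ using $\pi_{\theta_k}$, and set $w_i=\pi_{\theta_{k-1}}(a_i)/\pi_{\theta_k}(a_i)$.
2. Set $g_k=(1-\beta)g_{k-1}+\xi_k$, where
$$\xi_k=\frac1B\sum_{i=1}^B R_i\big[S(\theta_k,a_i)-(1-\beta)w_iS(\theta_{k-1},a_i)\big].$$
3. Define $\theta_{k+1}$ by $\nabla\psi(\theta_{k+1})=\nabla\psi(\theta_k)+\eta g_k$.

The choice $\beta=1$ gives stochastic mirror ascent. If also $\psi=|\theta|^2/2$, the *Euclidean* map, it gives REINFORCE.

We use the standard auxiliary iterate for momentum methods. Put
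$$y_k=\nabla\psi(\theta_k),\qquad u_k=(1-\beta)\eta g_{k-1},\qquad z_k=y_k+u_k/\beta,\qquad \Delta_k=\eta\xi_k/\beta.$$
Then
$$z_{k+1}=z_k+\Delta_k,\qquad u_{k+1}=(1-\beta)(u_k+\beta\Delta_k).\tag{1}$$
The state $(z_k,u_k)$ is a time-homogeneous Markov chain. We call an iteration *active* if it contains a hit. An inactive iteration leaves $z$ unchanged and multiplies $u$ by $1-\beta$.

**Optimality criteria.** We measure total reward and total squared gradient:
$$\mathcal R_K=\sum_{k=1}^K\mathbb EJ(\theta_k),\qquad \mathcal G_K=\sum_{k=1}^K\mathbb E|\nabla J(\theta_k)|^2.$$
Let $J_{\rm crit}$ be the smallest value of $J$ at a stationary point. We say that the method has *no long-run bias* if
$$\liminf_{\eta\to0}\ \liminf_{K\to\infty}\ \mathcal R_K/K\ \ge\ J_{\rm crit}.\tag{2}$$
Under the assumptions below, $J_{\rm crit}>0$. It equals $\max J$ when the stationary point is unique.

## 4 Convergence Analysis

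The next two assumptions are in force throughout.

**Assumption 4.1 (Sparse rewards).** The function $h$ vanishes outside $\{|a|\le M\}$, and $\int h>0$. There is $\mu>0$ such that every $\nu_a$ is supported on $[-1,1]$, has mean at least $\mu$, and satisfies $\nu_a([-1,-\mu])\ge\mu$.

Thus hitting is always better on average than missing, but it carries some risk. Define
$$\kappa=\sup\Big\{x>0:\ \sup_a\int e^{-xr}\,\nu_a(dr)<1\Big\}.$$
Since $e^{-xr}\le1-xr+x^2$ for $0<x\le1$, we have $\kappa\ge\mu$. The mass on $[-1,-\mu]$ makes $\kappa$ finite. By convexity, the defining inequality holds on all of $(0,\kappa)$. We call the problem *homogeneous* if $\nu_a=\nu$ for all $a$. In that case $\int e^{-\kappa r}\nu(dr)=1$.

A positive function $f$ is *regularly varying* if, for some real index $\iota$, $f(cx)/f(x)\to c^\iota$ as $x\to\infty$ for every $c>0$.

**Assumption 4.2 (Policy and mirror map).** We have $V\in C^1[0,\infty)$ and $V'>0$ on $(0,\infty)$. Also $\psi(\theta)=\Psi(|\theta|)$, where $\Psi\in C^2[0,\infty)$, $\Psi'(0)=0$ and $\Psi''\ge\zeta>0$. The functions $V'$ and $\Psi''$ are regularly varying, and $\Lambda\in[0,\infty]$ exists.

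For the Euclidean map, $\Lambda<\infty$ exactly when the score is bounded.

Let $\vartheta=(\nabla\psi)^{-1}$ and $\varrho=(\Psi')^{-1}$. We work with
$$v(t)=V'(\varrho(t)),\qquad U(t)=V(\varrho(t)),\qquad H(t)=\int_1^{\max\{t,1\}}\frac{dx}{v(x)},\qquad Q(z)=q(\vartheta(z)).$$
Constants $c,C>0$ may change from line to line. They never depend on $k$ or $K$. Unless stated otherwise, they may depend on the problem, the starting point and the parameters of the algorithm.

Fix $m\ge1$ with $v(t)=o(t^m)$. Given $\tau\in(0,1]$, a state is *at rest* if $|u|\le\tau(1+|z|)^{-m}$. Inactive iterations preserve rest, and for $\beta=1$ every state is at rest. An active iteration started at rest is *clean* if it has exactly one hit and the chain returns to rest before the next active iteration.

**Lemma 4.3 (Escape).** There are $\tau,c,p_1>0$ with the following properties.

(a) From every state, with probability at least $p_1$, the chain comes to rest before its next active iteration.

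(b) Suppose that an iteration starts at rest at $z$. Given that it is active, with probability at least $p_1$ it is clean and increases $|z|$ by at least $c\eta\,v(\max\{|z|,1\})$. For $\beta=1$, $c$ and $p_1$ do not depend on $\eta$.

(c) Let $\Lambda<\infty$. As $|z|\to\infty$, a clean iteration with reward $R$ changes $U(|z|)$ by $-\eta\Lambda R/B+o(1)$. In the homogeneous case,
$$\mathbb P(\text{clean},\,R\in dr\mid\text{active})\ge(1-o(1))\,\nu(dr).$$

See Appendix B for the proof. Positive results require control of the importance weights. We call the algorithm *tame* if either $\beta=1$, or $V'$ is bounded and $\sup_k|g_k|$ is almost surely bounded by a constant.

**Lemma 4.4 (Drift).** Let the algorithm be tame, let $\Lambda<\infty$, and let $0<s<\kappa B/\eta$. Put $W(z)=e^{sH(|z|)}$. Then
$$\sum_{k=1}^K\mathbb E\big[(Q(z_k)+1/K)\,W(z_k)\big]\le C\,\mathcal R_K.$$

**Lemma 4.5 (Cauchy tracking).** SRMA with the Cauchy policy and the Euclidean map is tame for every $\eta,\beta,B$.

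See Appendices C and D. Lemma 4.5 uses no assumption on the variance of the importance weights. We now state the main results, which are proved in Appendices E–H.

**Theorem 4.6 (Dichotomy).**

(a) If $\Lambda=\infty$, then $\mathcal R_K=K^{o(1)}$ for every $\eta,\beta,B$ and every starting point. In particular, (2) fails.

(b) If $\Lambda<\infty$ and $\beta=1$, then (2) holds for every $B$.

Hence REINFORCE has no long-run bias if and only if its score is bounded. Part (a) applies even when the algorithm starts at the optimum. For REINFORCE it remains true if each $g_k$ is clipped to a fixed norm (Appendix E), so the cause is not the occasional large update.

**Theorem 4.7 (Exact exponent).**

(a) If the algorithm is tame and $\eta\Lambda<\kappa B$, then $\liminf_K\mathcal R_K/K>0$ and $\liminf_K\mathcal G_K/K>0$.

(b) On a homogeneous problem, for every $\eta,\beta,B$,
$$\limsup_{K\to\infty}\frac{\log\mathcal R_K}{\log K}\le\min\Big\{1,\frac{\kappa B}{\eta\Lambda}\Big\}.$$
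If the algorithm is tame, the limit exists and equality holds.

The bound does not involve $\beta$, so tracking cannot improve the exponent. The mirror map can.

**Theorem 4.8 (Gaussian and Cauchy SRMA).** Use the Euclidean map, with arbitrary $\eta,\beta,B$.

(a) For the Gaussian policy, $\mathcal R_K+\mathcal G_K\le(\log K)^C$ for all large $K$.

(b) For the Cauchy policy, $\liminf_K\mathcal R_K/K>0$ and $\liminf_K\mathcal G_K/K>0$. Moreover, (2) holds for any choice $\beta=\beta(\eta)\in[12\eta,1]$.

The last range includes the tuning $\beta=C_1\eta$ of Bedi et al. (2022) whenever $C_1\ge12$. Their guarantee for Cauchy policies cannot be strengthened to exact time-averaged stationarity at any fixed step size.

**Theorem 4.9 (Critical Gaussian step size).** On a homogeneous problem, run Gaussian REINFORCE for $K$ iterations with fixed $B$ and
$$\eta=\omega\cdot\frac{\kappa B}{2}\cdot\frac{\log\log K}{\log K},\qquad\omega>0.$$
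Then $\log\mathcal R_K/\log K\to\min\{1,1/\omega\}$. If $\omega<1$, then moreover $\liminf_K\mathcal R_K/K\ge J_{\rm crit}$.

Polynomially small steps lie far below this threshold, which is why the usual finite-time analyses do not encounter the collapse.

## 5 A Worked Example

Let $d=1$ and $h=\mathbf 1_{[-1,1]}$. A hit pays $+1$ with probability $3/4$ and $-1$ otherwise. Then $\kappa=\log3$ and
$$J'(\theta)=\tfrac12\big(p(1+\theta)-p(1-\theta)\big).$$
The only stationary point is the global maximum $\theta=0$.

A Gaussian policy started at this maximum has average reward tending to zero at every constant step size. A Cauchy policy has positive long-run average reward at every step size, and this reward tends to $\max J$ as $\eta\to0$ with $\beta\ge12\eta$.

Laplace REINFORCE has $\Lambda=1$. It earns linear reward for $\eta<B\log3$, and $K^{(B\log3)/\eta+o(1)}$ for larger steps. Gaussian mirror ascent with $\psi(\theta)=\theta^2/2+\theta^4/12$ also has $\Lambda=1$ and behaves in the same way. If instead $\Psi''(x)$ grows like $x^{n-2}$ with $n<4$, then $\Lambda=\infty$. Quartic growth is therefore exactly what is needed to repair the Gaussian policy.

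## 6 Conclusion

A bounded score, measured in the geometry of the mirror map, is the exact condition for constant-step mirror ascent to have no long-run bias on the problems studied here. This supports the choice of policy made by Bedi et al. (2022). The benefit appears in the reward, whereas the gradient norm favors the policy that has collapsed.

The results concern one decision, a fixed noise scale, unconstrained parameters, no baseline, and rewards that can be negative. For small steps the Gaussian collapse takes a very long time, as Theorem 4.9 quantifies. We do not determine whether the reward is linear at $\eta\Lambda=\kappa B$, or the exact exponent when $\Lambda<\infty$ and tracking is not tame. Extending the positive results to several states with shared parameters is also open.

## References

- Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
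- Baudry, D., Johnson, E., Vary, S., Pike-Burke, C., and Rebeschini, P. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.
- Bedi, A. S., Parayil, A., Zhang, J., Wang, M., and Koppel, A. On the sample complexity and metastability of heavy-tailed policy search in continuous control. arXiv:2106.08414, 2021.
- Bedi, A. S., Chakraborty, S., Parayil, A., Sadler, B., Tokekar, P., and Koppel, A. On the hidden biases of policy mirror ascent in continuous action spaces. arXiv:2201.12332, 2022.
- Bingham, N. H., Goldie, C. M., and Teugels, J. L. *Regular Variation*. Cambridge University Press, 1987.
- Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- Hodgkinson, L. and Mahoney, M. W. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
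- Kesten, H., Kozlov, M. V., and Spitzer, F. A limit law for random walk in a random environment. *Compositio Mathematica*, 30:145–168, 1975.
- Kumar, N., Areyan Viqueira, E., and Greenwald, A. Zero collapse: A failure mode of policy gradient methods in discontinuous reward environments. arXiv:2605.30896, 2026.
- Lattimore, T. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
- Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., and Schuurmans, D. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.
- Yuan, R., Gower, R. M., and Lazaric, A. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

# Appendix

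## A Preliminary Estimates

We use the following facts about a regularly varying $f$ of index $\iota$ (Bingham et al., 1987, §1.5).

- The convergence $f(cx)/f(x)\to c^\iota$ is locally uniform in $c\in(0,\infty)$, and $f(x)=x^{\iota+o(1)}$.
- If $\iota>-1$, then $\int_1^xf\sim xf(x)/(\iota+1)$.
- Regular variation is preserved by quotients, by composition with a regularly varying function tending to infinity, and by inverting an increasing function of positive index.

In particular, $\Psi'(x)\asymp x\Psi''(x)$. The function $\varrho$ is regularly varying with positive index, and $v$ and $U'=v/(\Psi''\circ\varrho)$ are regularly varying. Therefore
$$v(t)U'(t)\to\Lambda,\qquad tU'(t)\asymp\varrho(t)v(t).\tag{3}$$
The map $\vartheta$ is $C^1$ and $1/\zeta$-Lipschitz, preserves directions, and satisfies $|\vartheta(z)|=\varrho(|z|)$.

Since $p$ is a radially decreasing density, $V(x)\ge d\log x-C$. For large $x$ we have $V(x)\ge V(x)-V(x/2)\ge cxV'(x)$, so $V'=o(V)$. Write $\hat\theta=\theta/|\theta|$. As $|\theta|\to\infty$, uniformly for $|a|\le M$ and for $\theta'$ within a fixed distance of $\theta$,
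$$S(\theta',a)=-V'(|\theta|)\big(\hat\theta+o(1)\big),\qquad \Big|\log\frac{p(a-\theta')}{p(a-\theta)}\Big|\le2V'(|\theta|)\,|\theta'-\theta|,\tag{4}$$
$$\log q(\theta')=-(1+o(1))V(|\theta|).\tag{5}$$
Thus $q$ is continuous, positive and vanishes at infinity. It is everywhere below $1$, so $\sup q<1$. Also $Q(z)\le C(1+|z|)^{-c}$.

Dominated convergence gives $J\in C^1$ and $\nabla J=\mathbb E_\theta[RS]$. By (5) and $V'=o(V)$, the product $q(\theta)V'(|\theta|)^2$ is bounded. Hence
$$\mu q\le J\le q,\qquad |\nabla J|^2\le CJ,\qquad \langle\nabla J(\theta),\theta\rangle<0\ \text{ for }|\theta|>M.\tag{6}$$
The last inequality holds because every hit has positive mean reward and $\langle a-\theta,\theta\rangle<0$. It follows that $\mathcal Z=\{\nabla J=0\}$ is compact. It contains the maximizers of $J$, and $J_{\rm crit}>0$.

If $\Lambda<\infty$, then $v\le C\sqrt{\Psi''\circ\varrho}\le C\,\Psi''\circ\varrho$. Together with (3), (5) and l'Hôpital's rule, this gives
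$$v(t)=o(t),\qquad H(t)\to\infty,\qquad \log Q(z)=-(\Lambda+o(1))H(|z|).\tag{7}$$

Finally, $y_k=z_k-u_k/\beta$. When $\beta<1$, also $y_{k-1}=z_k-u_k/(\beta(1-\beta))$. So every parameter that enters $\xi_k$ lies within $C|u_k|$ of $\vartheta(z_k)$.

## B Proof of Lemma 4.3

**(a)** Fix any $\tau\in(0,1]$. We may assume $\beta<1$. Along a stretch of inactive iterations, the dual iterates are $y^{(j)}=z-(1-\beta)^ju/\beta$. For $n\ge1$, count the indices $j$ at which $|y^{(j)}|\le2^n$ and the chain is not at rest.

If $|z|\ge2^{n+1}$, these indices satisfy $|y^{(j)}-z|\in[|z|/2,3|z|/2]$, so there are at most $C$ of them. Otherwise they satisfy $c2^{-mn}\le|y^{(j)}-z|\le3\cdot2^n$, so there are at most $Cn$.

The sum of $Q(y^{(j)})$ over all indices before rest is therefore at most $C\sum_nn2^{-cn}\le C$, uniformly in the state. Since $\sup Q<1$, the product of $(1-Q(y^{(j)}))^B$ over these indices is bounded below.

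**(b)** Given that an iteration is active, it has exactly one hit with probability at least $(1-q(\theta_k))^{B-1}$. Given this, the hit action has density $h(a)p(a-\theta_k)/q(\theta_k)$, and its reward has law $\nu_a$. By Assumption 4.1, each of the events $R\ge\mu/2$ and $R\le-\mu/2$ then has probability at least $\mu/2$.

At rest, (4) and the choice of $m$ give $w=1+o(1)$ when $\beta<1$. So for every $\beta$ a single hit produces
$$\Delta=-\frac\eta B\,R\,v(|z|)\big(\hat z+o(1)\big)\qquad(|z|\to\infty),\tag{8}$$
uniformly in $\tau\le1$. Choose $t_1\ge1$ such that the error term has norm at most $1/2$ for $|z|\ge t_1$. There, $R\le-\mu/2$ gives
$$|z+\Delta|\ge|z|+\langle\Delta,\hat z\rangle\ge|z|+\frac{\eta\mu}{4B}\,v(|z|).$$

Now let $|z|<t_1$, with $\hat z$ any unit vector if $z=0$. Since $h$ is bounded with bounded support, there is $\delta>0$ such that every slab of width $2\delta$ contains at most half of $\int h$. The density $p$ is bounded above and below on bounded sets. Hence, with probability at least $c$, the hit satisfies $|\langle a-\vartheta(z),\hat z\rangle|\ge\delta$.

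For these actions, $|\langle S(\vartheta(z),a),\hat z\rangle|\ge c_1$ for some $c_1>0$. By uniform continuity away from $a=\theta$, we can fix $\tau$ so small that
$$\beta^{-1}\big[S(\theta_k,a)-(1-\beta)wS(\theta_{k-1},a)\big]$$
is within $c_1/2$ of $S(\vartheta(z),a)$. With probability at least $\mu/2$, the reward has the sign of $\langle S(\vartheta(z),a),\hat z\rangle$ and $|R|\ge\mu/2$. Then $|z|$ increases by at least $\eta\mu c_1/(4B)$. This suffices, because $v$ is bounded on $[1,t_1]$.

In both cases, part (a) bounds below the probability of the subsequent return to rest. When $\beta=1$, none of the constants involves $\eta$.

**(c)** By (7) and (8), $|\Delta|=o(|z|)$ and
$$|z+\Delta|-|z|=-\frac\eta B\,v(|z|)(R+o(1)).$$
Regular variation of $U'$ and (3) give the stated increment of $U$.

After the hit, (1) gives $|u|=o(|z|)$. Rest is then restored by $O(\log|z|)$ inactive iterations, during which $|y|\ge|z|/2$. The chance of a hit in this period is $O(|z|^{-c}\log|z|)$, uniformly in the action and reward. Also $(1-q(\theta_k))^{B-1}\to1$. This proves the last claim. ∎

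## C Proof of Lemma 4.4

By *drift* we mean the conditional expected change in one iteration. Tameness implies that either $u=0$ always, or both $u$ and $V'$ are bounded. As $|z|\to\infty$, (4) therefore gives $q(\theta_k)\asymp Q(z)$ and
$$\Delta=-\frac\eta B\,v(|z|)\sum_iR_i\big(\hat z+O(|u|)+o(1)\big).$$
By (7), $|\Delta|=o(|z|)$. An active iteration thus changes $H(|z|)$ by the bounded amount
$$-\frac\eta B\sum_iR_i+O(|u|)+o(1).$$
Exactly one hit has probability $Bq(\theta_k)(1+o(1))$, and several hits have probability $O(Q^2)$. Since $s\eta/B<\kappa$, there are $c_2,C_2>0$ such that
$$\text{drift of }W\ \le\ (-c_2+C_2|u|)\,QW\qquad\text{for large }|z|.$$

Suppose $\beta<1$, and consider $|u|QW$. An inactive iteration multiplies it by $1-\beta$. An active iteration has probability $O(Q)$. After one, the quantity is at most $CQ(z)W(z)$, because $u$, $\Delta$, $V'$ and the increment of $H$ are bounded. Its drift is therefore at most $(-\beta|u|+o(1))QW$.

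For every $\beta$, it follows that
$$\mathcal L=W+(C_2/\beta)\,|u|\,QW$$
has drift at most $-(c_2/2)QW$ when $z$ lies outside some ball. Inside that ball, $\theta_k$ and the next state are bounded, and $J(\theta_k)\ge c$. So in all cases the drift is at most $-(c_2/2)QW+CJ(\theta_k)$.

Sum this inequality, using $\mathcal L\ge W\ge0$ and $\mathcal R_K\ge J(\theta_1)>0$. We obtain
$$\max_{k\le K}\mathbb EW(z_k)+\sum_{k\le K}\mathbb E[Q(z_k)W(z_k)]\le C\mathcal R_K,$$
which implies the lemma. ∎

## D Proof of Lemma 4.5

Assume $\beta<1$. Write $x_k=\theta_{k+1}-\theta_k=\eta g_k$ and $\langle\theta\rangle=1+|\theta|$. We have $|S|\le1$. For $|a|\le M$, the weighted score in iteration $k+1$ has absolute value
$$\frac{|p'(a-\theta_k)|}{p(a-\theta_{k+1})}\le C\frac{\langle\theta_{k+1}\rangle^2}{\langle\theta_k\rangle^3}\le C+C\frac{x_k^2}{\langle\theta_k\rangle^3}.$$
Hence, for some $C_3$,
$$|x_{k+1}-(1-\beta)x_k|\le C_3\big(1+x_k^2/\langle\theta_k\rangle^3\big).\tag{9}$$
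In particular, $|x_{k+1}|\le f(|x_k|)$, where $f(x)=x+C_3(1+x^2)$.

Let $\delta=\min\{\beta,1-\beta\}/2$ and $A=2C_3/\delta$. Choose $X\ge A$ such that, for all $x\ge X$,
$$(Ax)^{1/3}\le\beta x/4\qquad\text{and}\qquad x^3/8>Af(x).$$
Call $k$ *fast* if $|x_k|\ge X$. Call a fast index *critical* if $\langle\theta_k\rangle^3\le A|x_k|$. At a critical index, $|\theta_k|\le\beta|x_k|/4$. At a fast noncritical index, the right side of (9) is at most $\delta|x_k|$, so
$$0<x_{k+1}/x_k\le1-\beta/2.\tag{10}$$

Consider a maximal run of consecutive fast indices. Since $x_0=0$, the run is preceded by an index that is not fast, so its first speed is at most $f(X)$. By (10), the same bound holds up to and including its first critical index.

Let $k<l$ be successive critical indices in the run. Then $|\theta_{k+1}|\ge|x_k|/2$, so $\langle\theta_{k+1}\rangle^3>Af(|x_k|)\ge A|x_{k+1}|$. Thus $l\ge k+2$. By (10), the steps $x_{k+1},\dots,x_{l-1}$ have the same sign, and therefore
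$$|x_l|\le(1-\tfrac\beta2)|x_{l-1}|\le(1-\tfrac\beta2)|\theta_l-\theta_{k+1}|\le(1-\tfrac\beta2)\big(|x_k|+\tfrac\beta4|x_k|+\tfrac\beta4|x_l|\big).$$
If $|x_l|\ge|x_k|$, the right side is at most $(1-\beta^2/4)|x_l|$, a contradiction.

So all critical speeds are at most $f(X)$. By (10), all speeds are at most $f(f(X))$. ∎

## E Proof of Theorem 4.6

**A counting bound.** Suppose that from every state, with probability at least $\delta$, at most $n$ of the next $K$ iterations are active. Let $N$ count the active iterations among the first $K$. The strong Markov property gives $\mathbb P(N\ge j(n+1))\le(1-\delta)^j$. Since $J\le q$,
$$\mathcal R_K\le\mathbb EN\le(n+1)/\delta.\tag{11}$$

Fix $\epsilon>0$. Call a state a *trap* if it is at rest and $U(|z|)\ge(1+\epsilon)\log K$. For large $K$, (5) gives $q(\theta_k)\le1/(2BK)$ in every trap. From a trap, the next $K$ iterations are thus all inactive with probability at least $1/2$.

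**(a)** Since $\Lambda=\infty$ and $\Psi''\ge\zeta$, we have $v\to\infty$. Regular variation and (3) give
$$U\big(t+c\eta v(t)\big)-U(t)\ge c'\min\{v(t),t\}\,U'(t)\to\infty.$$
Call the outcome in Lemma 4.3(b) a *push*. For any $A>0$, a bounded number of consecutive pushes reaches a region in which each further push raises $U$ by at least $A$. Hence $n=o(\log K)$ consecutive pushes reach a trap from any state at rest.

By Lemma 4.3(a,b), we may apply (11) with $\delta=p_1^{n+1}/2$. This gives
$$J(\theta_1)\le\mathcal R_K\le2(n+1)p_1^{-n-1}=K^{o(1)}.\tag{12}$$

For clipped REINFORCE, clipping multiplies $\Delta$ by a positive scalar. The events in the proof of Lemma 4.3(b) then still increase $|z|$ by a fixed $c>0$. Since $V(t+c)-V(t)\to\infty$, the same argument applies.

**(b)** Here $z=y$, and constants do not depend on $\eta$. Fix $s>\Lambda$ and put $W(y)=e^{sH(|y|)}$. By (7), $QW\to\infty$. Let $W_1\ge0$ be a $C^1$ radially nondecreasing function that vanishes for $|y|\le\Psi'(M)$ and equals $W$ for large $|y|$. Put $\mathcal L=W_1+1-J\circ\vartheta\ge0$.

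For large $|y|$, (4) gives
$$\Delta=-\frac\eta B\,v(|y|)\sum_iR_i\big(\hat y+o(1)\big).$$
Along the segment from $y$ to $y+\Delta$,
$$\nabla W=\frac{sW(y)}{v(|y|)}\big(\hat y+O(\eta)+o(1)\big).$$
Both $o(1)$ terms are uniform in $\eta\le1$. The drift of $W$ is therefore at most $-s\eta(\mu-O(\eta)-o(1))QW$.

The term $J\circ\vartheta$ is Lipschitz, so it contributes at most $C\mathbb E|\Delta|\le C\eta Qv\le C\eta$. Hence there is a ball, independent of $\eta$, outside which the drift of $\mathcal L$ is at most $-\eta$ for all small $\eta$.

Inside this ball, $|\Delta|\le C\eta$ and $\mathbb E\Delta=\eta\nabla J$. Uniform continuity of $\nabla\mathcal L$ on bounded sets gives drift
$$\eta\langle\nabla W_1,\nabla J\rangle-\eta\,\nabla J^\top(\nabla^2\psi)^{-1}\nabla J+o(\eta)\le-c\eta|\nabla J|^2+o(\eta),$$
where the first term is nonpositive by (6).

For any open neighborhood $O$ of $\mathcal Z$, the drift is thus at most $-c_O\eta\mathbf 1\{\theta_k\notin O\}+o(\eta)$, uniformly in the state. Summing gives
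$$\lim_{\eta\to0}\limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb P(\theta_k\notin O)=0.\tag{13}$$
Since $J$ is continuous and nonnegative, (2) follows. ∎

## F Proof of Theorem 4.7

**(a)** Choose $s\in(\Lambda,\kappa B/\eta)$. By (7), $QW\ge c$. Lemma 4.4 then gives $\mathcal R_K\ge cK$.

Since $J$ vanishes at infinity, there is $t$ with $\sum_{k\le K}\mathbb P(|\theta_k|\le t)\ge cK$. By tameness, the state is bounded on the event $|\theta_k|\le t$. On bounded sets of states, $q$ is bounded below, and rest is reached after a bounded number of inactive iterations.

Starting from such a state, require the chain to come to rest and then to make pushes without waiting, until it is at rest with $|z|\ge\Psi'(M+1)+1/\beta$. By Lemma 4.3, this has probability at least $c$. It takes at most $n_1$ iterations, for a constant $n_1$, and ends with $M+1\le|\theta|\le C$. On that set $|\nabla J|\ge c$, by (6). Therefore $(n_1+1)\mathcal G_{K+n_1}\ge cK$.

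**(b), lower bound.** The case $\Lambda=\infty$ is Theorem 4.6(a), and the case $\eta\Lambda<\kappa B$ is part (a). Otherwise fix $0<\alpha<\kappa B/(\eta\Lambda)\le1$, and choose $s\in(\alpha\Lambda,\kappa B/\eta)$. By (7), $W\ge cQ^{-\alpha}$. Considering $Q\ge1/K$ and $Q<1/K$ separately gives
$$(Q+1/K)W\ge cK^{\alpha-1}.$$
Lemma 4.4 yields $\mathcal R_K\ge cK^\alpha$.

**(b), upper bound.** Since $\mathcal R_K\le K$, only $0<\Lambda<\infty$ remains. Put $\rho=\eta\Lambda/B$. We use Cramér's change of measure. The probability law $\tilde\nu(dr)=e^{-\kappa r}\nu(dr)$ has mean $-b<0$, by strict convexity of $x\mapsto\int e^{-xr}\nu(dr)$.

Fix $\epsilon\in(0,b/4)$. For a reward sequence, let $X_j=-(R_1+\dots+R_j)$ and
$$A_n=\big\{|X_j-bj|\le\epsilon j+D\ \text{ for all }j\le n\big\}.$$
By the strong law of large numbers, some $D$ gives $\tilde\nu^{\otimes n}(A_n)\ge1/2$ for all $n$. Since $d\nu^{\otimes n}/d\tilde\nu^{\otimes n}=e^{-\kappa X_n}$,
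$$\nu^{\otimes n}(A_n)\ge\tfrac12e^{-\kappa((b+\epsilon)n+D)}.\tag{14}$$

By Lemma 4.3(c), there is $U_0\ge0$ such that the following hold at rest whenever $U(|z|)\ge U_0$:

- A clean iteration raises $U$ by at least $-\rho(R+\epsilon)$.
- $\mathbb P(\text{clean},R\in dr\mid\text{active})\ge e^{-\epsilon}\nu(dr)$.

By Lemma 4.3(a,b), from any state the chain reaches rest with $U\ge U_0+\rho D$ within a bounded number of active iterations, with probability at least $c$. Suppose that the next $n$ active iterations are clean and that their rewards lie in $A_n$. By induction, after $j$ of them,
$$U\ge U_0+\rho D+\rho(X_j-\epsilon j)\ge U_0+\rho(b-2\epsilon)j.$$
The two estimates above thus apply throughout, and this event has probability at least $e^{-\epsilon n}\nu^{\otimes n}(A_n)$.

For $n=\lceil(1+\epsilon)\log K/(\rho(b-2\epsilon))\rceil$, the final state is a trap. By (11) and (14),
$$\mathcal R_K\le C(n+1)\,e^{(\epsilon+\kappa(b+\epsilon))n}.\tag{15}$$
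Letting $K\to\infty$ and then $\epsilon\to0$ bounds the exponent by $\kappa/\rho$. ∎

## G Proof of Theorem 4.8

**(a)** Here $v(t)=t$ and $U(t)=t^2/2+\text{const}$. A push raises $|z|$ by at least $c\eta\max\{|z|,1\}$, so $n=O(\log\log K)$ pushes reach a trap. By (12), $\mathcal R_K\le(\log K)^C$. By (6), $\mathcal G_K\le C\mathcal R_K$.

**(b)** Here $\Lambda=0$, so the first claim follows from Lemma 4.5 and Theorem 4.7(a).

Now let $12\eta\le\beta\le1$. Constants below do not depend on $\eta$ or $\beta$. The Cauchy density satisfies $|p'|\le p$ and $|p''|\le2p$. For $|\theta-\theta'|\le1$, it follows that
$$\frac{|p'(a-\theta)-p'(a-\theta')|}{p(a-\theta)}\le2e\,|\theta-\theta'|\le6|\theta-\theta'|.$$
If $|g_{k-1}|\le2$, this gives $|\xi_k|\le\beta+12\eta\le2\beta$, and hence $|g_k|\le2$. By induction both bounds hold for all $k$.

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. We have $\mathbb E_k\xi_k=J'(\theta_k)-(1-\beta)J'(\theta_{k-1})$. Put $\phi_k=g_k-J'(\theta_k)$ and $N_k=\xi_k-\mathbb E_k\xi_k$. Then
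$$\phi_k=(1-\beta)\phi_{k-1}+N_k,\qquad |N_k|\le4\beta,\qquad \mathbb E_kN_k^2\le4\beta^2\min\{1,Bq(\theta_k)\}.$$
In particular, $|\phi_k|\le3$ and $\limsup_k\mathbb E\phi_k^2\le4\beta$.

Define $\tilde\theta_k=\theta_k+\eta(1-\beta)\phi_{k-1}/\beta$. Then $|\tilde\theta_k-\theta_k|\le1/4$, and
$$\limsup_k\mathbb E|\tilde\theta_k-\theta_k|\le\frac{2\eta}{\sqrt\beta}\le\sqrt\eta,\qquad \tilde\theta_{k+1}-\tilde\theta_k=\eta J'(\theta_k)+\frac\eta\beta N_k.$$
This increment is at most $5\eta$ in absolute value. Its conditional second moment is at most $C\eta^2\langle\theta_k\rangle^{-2}$.

Take $\mathcal L(\theta)=(|\theta|-M)_+^4+1-J(\theta)$. We have $|\mathcal L''(\theta)|\le C\langle\theta\rangle^2$. By (4), $|J'(\theta)|\asymp|\theta|^{-3}$ at infinity. Taylor's theorem gives
$$\mathbb E_k\mathcal L(\tilde\theta_{k+1})-\mathcal L(\tilde\theta_k)\le\eta\,\mathcal L'(\theta_k)J'(\theta_k)+C\eta|\tilde\theta_k-\theta_k|+C\eta^2.$$
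By (6),
$$-\mathcal L'J'=(J')^2+4(|\theta|-M)_+^3|J'|.$$
This is bounded below by a positive constant outside each open neighborhood of $\mathcal Z$. Summing over $k$ proves (13), and hence (2). ∎

## H Proof of Theorem 4.9

Put $\bar\eta=\eta/B$. Constants do not depend on $K$, and hence not on $\eta$. Note that $1/\eta=o(\log K)$. The update is
$$\theta^+=\theta+\bar\eta\sum_iR_i(a_i-\theta).$$
For $|\theta|\ge t\ge1$ and small $\eta$, an active iteration satisfies
$$\log|\theta^+|-\log|\theta|=-\bar\eta\Big(\sum_iR_i+O(\eta+1/t)\Big).\tag{16}$$

**Upper bound.** Fix $\epsilon$, $b$ and $D$ as in Appendix F. Choose $t$ large, and then $K$ large. By (16), the two estimates listed there hold on $|\theta|\ge t$, with $\log|\theta|$ in place of $U$ and $\bar\eta$ in place of $\rho$. We may also assume $\bar\eta D\le\log2$.

By Lemma 4.3(b), from any state the chain reaches $|\theta|\ge2t$ in $O(1/\eta)$ pushes, with probability at least $e^{-C/\eta}$. The argument of Appendix F then reaches $|\theta|\ge2\sqrt{\log K}$ after
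$$n=\Big\lceil\frac{\log(2\sqrt{\log K})}{\bar\eta(b-2\epsilon)}\Big\rceil$$
further active iterations. At such a point $q\le1/(2BK)$. As in (15),
$$\mathcal R_K\le e^{C/\eta}(n+1)\,e^{(\epsilon+\kappa(b+\epsilon))n}=K^{1/\omega+O(\epsilon)+o(1)}.$$
Let $\epsilon\to0$, and recall that $\mathcal R_K\le K$.

**Lower bound.** Fix $x\in(0,\kappa)$. Put $s=x/\bar\eta$ and $W(\theta)=\max\{1,|\theta|\}^s$. By (16), on $|\theta|\ge t$ an active iteration multiplies $W$ by
$$\exp\Big(-x\sum_iR_i+O(\eta+1/t)\Big).$$
Several hits have probability $O(q^2)$. For a large fixed $t>|\theta_1|$ and all large $K$, the drift of $W$ is therefore at most $-cqW$ on $|\theta|\ge t$. On $|\theta|<t$ we have $|\theta^+|\le2t$ and $J\ge c$. Summing as in Appendix C gives
$$\sum_{k\le K}\mathbb E\big[(q(\theta_k)+1/K)W(\theta_k)\big]\le C(2t)^s\,\mathcal R_K.\tag{17}$$

Fix $\epsilon\in(0,1/2)$, and put
$$T=(\log K)^{1/2-\epsilon},\qquad \alpha=\frac{(1-2\epsilon)x}{\omega\kappa}.$$
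Then $T^s=K^\alpha$, $T^2=o(s)$ and $s=o(\log K)$. For large $K$, we have $q\ge e^{-T^2}$ on $|\theta|\le T$, and $W\ge K^\alpha$ on $|\theta|>T$.

If $\omega\ge1$, then $\alpha<1$, and everywhere
$$(q+1/K)W\ge\min\{e^{-T^2},K^{\alpha-1}\}=K^{\alpha-1}.$$
So (17) gives $\mathcal R_K\ge K^{\alpha-o(1)}$. Let $x\to\kappa$ and $\epsilon\to0$.

If $\omega<1$, choose $x$ and $\epsilon$ so that $\alpha>1$. On $|\theta|\ge4t$, for large $K$,
$$(q+1/K)W\ge\min\{e^{-T^2}(4t)^s,K^{\alpha-1}\}\ge(3t)^s.$$
By (17) and $\mathcal R_K\le K$,
$$\frac1K\sum_{k\le K}\mathbb P(|\theta_k|\ge4t)\le C(2/3)^s\to0.\tag{18}$$

Finally, $J$ is the convolution of a bounded function with a Gaussian, so it has a bounded Hessian. Also $\mathbb E|g_k|^2\le d$. Hence
$$\mathbb EJ(\theta_{k+1})\ge\mathbb EJ(\theta_k)+\eta\,\mathbb E|\nabla J(\theta_k)|^2-C\eta^2,$$
which gives $\mathcal G_K/K\le1/(\eta K)+C\eta\to0$. Together with (18), this shows that the expected fraction of iterations outside any neighborhood of $\mathcal Z$ tends to zero. Thus $\liminf_K\mathcal R_K/K\ge J_{\rm crit}>0$, and in particular the exponent is $1$. ∎
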